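# Near-Minimax Optimality of Repeated Self-Distillation for Smooth Norm Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation retrains a model on its own predictions. Its known optimality properties concern ridge regression, where every student is a spectral filter and is compared with other filters. We study least squares penalized by an arbitrary smooth norm, on an arbitrary design of rank $r$, and compare the student with all estimators.

For a 2-smooth norm, the optimally tuned teacher can exceed the minimax risk by a factor of order $r^{1/3}$. We prove that $k$ steps of self-distillation reduce this factor to $O((k+1)r^{1/(2k+3)})$, and that $O(\log r)$ steps reduce it to $O(\log r)$. The exponent is optimal for every $k$. For norms with smoothness of power type $q<2$ we also find the exponent of each step. Here $O(\log r)$ steps reach the factor $r^{1-q/2}$, and no algorithm can improve on this order without retraining the learner exponentially many times. The guarantees are non-asymptotic and involve one tuning parameter, which can be chosen from the data. The 2-smooth guarantee extends to random design.

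## 1 Introduction

In knowledge distillation [8], a student is trained on a mixture of the observed labels and a teacher's predictions, using the per-sample loss

$$
\xi\,\ell(\hat y_T,y_S(\theta))+(1-\xi)\,\ell(y,y_S(\theta)).
$$

In *self-distillation* (SD) the two models share their architecture and training inputs. The student often improves on its teacher, and repeating the process can improve it further [7].

Pareek, Du and Oh [18] asked how large the gain from repetition can be. For ridge regression on a design of rank $r$, they exhibited instances where $r$ steps improve on one step by a factor of order $r$. Their construction uses $r$ imitation parameters computed from the unknown regression vector. It also rests on the closed form of ridge regression, as do the later optimality results [5, 12]. With a non-quadratic penalty the student is a nonlinear function of the labels, and there is no spectrum to control.

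This leaves a basic question open. *For a general regularized learner, how much of the gap between the teacher and the best possible estimator do $k$ steps of self-distillation close?* We answer it for norm penalties, with the minimax risk over the norm ball as the benchmark.

**Contributions.**

- For every design and every 2-smooth norm, $O(\log r)$ steps of SD attain the minimax risk up to a factor $O(\log r)$ (Theorem 1). Each student simply imitates its predecessor, with the same penalty. The theorem also covers every number of steps and every smoothness exponent $q\in(1,2]$.
- The exponent obtained for each number of steps is sharp (Theorem 2). Hence every additional step gives a polynomial gain on some instances.
- For $q<2$ a gap of order $r^{1-q/2}$ remains. No method that retrains the learner subexponentially many times can reduce it, whatever labels, sample weights or convex losses it uses (Theorem 3).
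- The guarantees hold with data-driven tuning and under misspecification (Theorem 4). For $q=2$ they extend to prediction on fresh covariates (Theorem 5).

The table gives the order of the worst-case ratio to the minimax risk, for $\xi\in[0,1]$ and with $k$, $q$ and the smoothness constant fixed. The exponent $\alpha_k$ is defined in Eq. (3).

| | Teacher | 1 step | $k$ steps | $\lfloor\log_4r\rfloor$ steps |
|---|---|---|---|---|
| $q=2$ | $r^{1/3}$ | $r^{1/5}$ | $r^{1/(2k+3)}$ | $\log r$ |
| $1<q<2$ | $r^{1/(q+1)}$ | $r^{1/(q^2+1)}$ | $r^{\alpha_k}$ | $r^{1-q/2}$ |

## 2 Related Work

**Theory of self-distillation.** Mobahi, Farajtabar and Bartlett [14] showed that SD with $\xi=1$ amplifies regularization in a Hilbert space, and proposed other regularizers as a direction for research. For ridge regression, Das and Sanghavi [6] proved that one step can beat the tuned teacher, and [18] quantified the gain from many steps. Dang, Patil and Rinaldo [5] obtained strict improvements, exact asymptotics and a tuning rule. Lecoiu, Mukherjee and Sur [12] proved that, in proportional asymptotics, SD approaches the best spectral shrinkage estimator and can be tuned by generalized cross-validation.

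These results describe ridge regression exactly at a given regression vector. Ours are uniform over a ball and lose constants, so they do not subsume them. In exchange, they hold in finite samples, cover nonlinear learners, and compare with every estimator.

**Minimax estimation over convex sets.** Least squares over a convex set can be polynomially suboptimal [4], even for an ellipsoid [22]. Neykov [15] characterized the minimax rate using an estimator that is not computationally tractable. Javanmard and Zhang [9] showed that near-optimal projection estimators exist for symmetric polytopes. Neykov gave efficient near-optimal estimators for symmetric norms [17] and for type-2 bodies that admit a quadratic-maximization oracle [16]. The latter paper also gives conditional evidence of hardness for general norms. Type 2 is a weaker condition than 2-smoothness, but our estimator needs neither a symmetry nor an additional oracle. It only reruns the original learner.

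**Ideas used in the proofs.** SD with $\xi=1$ is the proximal point method [20] applied to the penalty, an iteration also used in image processing [21]. Kur, Putterman and Rakhlin [11] discovered that the variance of least squares is bounded by the minimax rate even when its risk is not. Our Lemma 4.2 is a form of that principle with an explicit constant. We prove it through the relation between Poincaré inequalities and correlation under Gaussian noise, studied by Klartag and Ordentlich [10]. The examples in Theorem 2 have one long axis and many short ones, as in [22]. Hiding a long direction from an oracle is a classical device [2, 3]. Theorem 3 does this under a prescribed modulus of smoothness.

## 3 Problem formulation and background on self-distillation

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

### 3.1 Linear regression

The design $\mathbf X\in\mathbb R^{d\times n}$ is fixed and has rank $r\ge1$. Its columns may be arbitrary feature vectors, and $d$ may exceed $n$.

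**Assumption 1.** The responses are $\mathbf Y=\mathbf X^\top\theta^\star+\eta$ with $\eta\sim N(0,\gamma^2I_n)$.

Given a norm $\|\cdot\|$ on $\mathbb R^d$ and a radius $R>0$, define

$$
\mathrm{ExcessRisk}(\hat\theta)=\frac1n\mathbb E|\mathbf X^\top(\hat\theta-\theta^\star)|^2,
\qquad
\mathrm{Minimax}(R)=\inf_{\hat\theta}\sup_{\|\theta^\star\|\le R}\mathrm{ExcessRisk}(\hat\theta).
$$

The infimum is over all estimators. Our benchmark is

$$
\mathcal M(R)=\max\{\mathrm{Minimax}(R),\ \gamma^2/n\}.
$$

The second term only removes a degenerate case. If some $\theta$ in the ball has $|\mathbf X^\top\theta|\ge\gamma$, then $\mathcal M(R)\le7\,\mathrm{Minimax}(R)$. Otherwise the zero estimator is minimax within a factor 7. Both facts are proved in Appendix B.2.

### 3.2 Smooth penalties

**Assumption 2.** For some $q\in(1,2]$ and $L\ge1$, the norm is *$(q,L)$-smooth*:

$$
\frac{\|\theta+h\|^q+\|\theta-h\|^q}{2}\le\|\theta\|^q+L\|h\|^q
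\qquad\text{for all }\theta,h. \tag{1}
$$

This is uniform smoothness of power type $q$. Hilbert norms are $(2,1)$-smooth. The $\ell_p$ and Schatten-$p$ norms are $(2,p-1)$-smooth for $2\le p<\infty$, and $(p,1)$-smooth for $1<p\le2$ [1]. The property passes to $\theta\mapsto\|D\theta\|$ for every injective matrix $D$, so it also covers Sobolev-type norms on arbitrary graphs.

### 3.3 Repeated self-distillation

Given penalties $\lambda_0,\dots,\lambda_k>0$ and imitation parameters $\xi_1,\dots,\xi_k$, the teacher and its students are

$$
\begin{aligned}
\hat\theta_0&\in\arg\min_\theta\ |\mathbf Y-\mathbf X^\top\theta|^2+\lambda_0\|\theta\|^q,\\
\hat\theta_j&\in\arg\min_\theta\ \xi_j|\mathbf X^\top\hat\theta_{j-1}-\mathbf X^\top\theta|^2+(1-\xi_j)|\mathbf Y-\mathbf X^\top\theta|^2+\lambda_j\|\theta\|^q .
\end{aligned}\tag{2}
$$

Thus step $j$ runs the original learner on the labels $\xi_j\mathbf X^\top\hat\theta_{j-1}+(1-\xi_j)\mathbf Y$. The fitted values are unique, and any measurable choice of minimizer is allowed. We call $\hat\theta_k$ the *$k$-step SD* estimator. The Euclidean norm with $q=2$ and equal penalties gives the estimator of [18].

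SD is *pure* if every $\xi_j=1$. We write $S_j(z)\in\mathbb R^n$ for the fitted values of pure $j$-step SD started from labels $z$.

## 4 Main results

### 4.1 Logarithmically many steps nearly attain the minimax risk

Define

$$
\alpha_k=\Big(1+q\sum_{i=0}^k(q-1)^i\Big)^{-1}. \tag{3}
$$

This sequence decreases strictly from $1/(q+1)$ to $1-q/2$. For $q=2$ it equals $1/(2k+3)$.

**Theorem 1.** *Under Assumptions 1 and 2, let $R>0$ and $\varepsilon^2\ge n\mathcal M(R)$. Pure SD has the following guarantees.*

*(a) For any $k\ge0$, with $\lambda_0=\dots=\lambda_k=42\,r^{\alpha_k}\varepsilon^2/R^q$,*

$$
\sup_{\|\theta^\star\|\le R}\mathrm{ExcessRisk}(\hat\theta_k)\le136\,L\,(k+1)\,r^{\alpha_k}\,\frac{\varepsilon^2}{n}.
$$

*(b) For $k=\lfloor\log_4r\rfloor$, with $\lambda_j=84\cdot2^{(2-q)(k-j)}\varepsilon^2/R^q$,*

$$
\sup_{\|\theta^\star\|\le R}\mathrm{ExcessRisk}(\hat\theta_k)\le220\,L\,r^{1-q/2}\min\Big\{k+1,\frac2{2-q}\Big\}\frac{\varepsilon^2}{n}.
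$$

*In particular, for $q=2$, pure SD with $\lfloor\log_4r\rfloor$ steps and one common penalty satisfies*

$$
\sup_{\|\theta^\star\|\le R}\mathrm{ExcessRisk}(\hat\theta_k)\le220\,L\,(1+\log_4r)\,\mathcal M(R). \tag{4}
$$

The theorem places no condition on the singular values of $\mathbf X$ or on the direction of $\theta^\star$. The proof is in Appendix B.

**Proof sketch.** We compare SD on the data with SD on the noise alone. The first lemma says that the two runs differ by nearly the signal, although the learner is nonlinear.

**Lemma 4.1.** *For every $\theta$ and all positive penalties,*

$$
\mathbb E\big|S_k(\mathbf X^\top\theta+\eta)-S_k(\eta)-\mathbf X^\top\theta\big|^2\le L\|\theta\|^q\sum_{j=0}^k\lambda_j .
$$

The second lemma connects the run on noise with the minimax risk. Let $K=\{\mathbf X^\top\theta:\|\theta\|\le R\}$.

**Lemma 4.2.** *Every 1-Lipschitz map $F:\mathbb R^n\to K$ satisfies*

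$$
\mathbb E|F(\eta)-\mathbb EF(\eta)|^2\le2n\,\mathrm{Minimax}(R).
$$

Apply Lemma 4.2 to the projection of $S_j(\eta)$ onto $K$. This projection is short, so any substantial remaining noise must have a large penalty. The optimality condition then shows that step $j$ shrank the noise considerably. The reductions in noise compound over the steps, while the distortions in Lemma 4.1 only add. Balancing the two gives (3).

**Remark 4.1 (Polytopes and Lipschitz functions).** If $D$ is injective with $N\ge2$ rows and $p=\max\{2,\log N\}$, then $\|D\theta\|_\infty\le\|D\theta\|_p\le e\|D\theta\|_\infty$. Enlarging a ball by a factor $e$ multiplies its minimax risk by at most $e^2$. So SD with the penalty $\|D\theta\|_p^2$ is within $O(\log N\log(er))$ of the benchmark for the polytope $\{\|D\theta\|_\infty\le R\}$. For bounded Lipschitz regression on an arbitrary $n$-point metric space, the factor is $O(\log^2n)$.

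### 4.2 Necessity of repetition

**Theorem 2.** *In each case below there is an instance with $\mathbf X=I_r$, $\gamma=R=1$, a $(q,1)$-smooth norm and $\|\theta^\star\|=1$, on which the stated bound holds.*

1. *Let $q\in(1,2]$ and $r^{\alpha_k}\ge C$. Every $k$-step SD with all $\xi_j\in[0,1]$ has excess risk at least $c\,r^{\alpha_k}\mathcal M(1)$. The hyperparameters may depend on both $\mathbf Y$ and $\theta^\star$.*
2. *Let $q=2$ and $r^{1/(2k+3)}\ge C$. Every $k$-step SD with non-random $\lambda_j>0$ and $\xi_j\in\mathbb R$ has excess risk at least $c\,r^{1/(2k+3)}\mathcal M(1)$.*
3. *Let $q=2$ and $r\ge C$. For any number of steps, SD with non-random $\lambda_j>0$ and $\xi_j\in[0,1]$ has excess risk at least $c\log r\cdot\mathcal M(1)$.*

*When $q=2$ the norm is a Hilbert norm, so the learner is ridge regression after a change of variables.*

The proof is in Appendix C. On the instances in parts 1 and 2, Theorem 1 shows that pure SD with $k+1$ steps beats optimally tuned SD with $k$ steps by a factor at least $c\,r^{\alpha_k-\alpha_{k+1}}/(k+2)$.

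Part 2 includes the unconstrained, $\theta^\star$-dependent tuning of [18]. That freedom can help on particular instances, but it does not improve the worst-case exponent achieved by $\xi=1$.

### 4.3 No retraining scheme closes the remaining gap

A *retraining algorithm* observes the data and accesses the norm only through calls to the learner. In each call it submits a convex loss $\ell:\mathbb R^d\to\mathbb R$ and a number $\lambda>0$, and receives a minimizer of $\ell(\theta)+\lambda\|\theta\|^q$. The algorithm may be adaptive, randomized and computationally unbounded, and its output is unrestricted. This covers SD with several teachers, bagging, boosting, cross-validation and noise injection.

**Theorem 3.** *Let $q\in(1,2]$ and $6\le L\le r^{(q-1)/2}$, and suppose $\Lambda:=Lr^{1-q/2}\ge C$. Let $\mathbf X=I_r$ and $\gamma=1$. For every retraining algorithm that makes at most $\exp(\Lambda/120)$ calls, there are a $(q,L)$-smooth norm and a vector with $\|\theta^\star\|\le1$ such that*

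$$
\mathrm{ExcessRisk}(\hat\theta)\ge c\,L\,r^{1-q/2}\,\mathcal M(1).
$$

The proof is in Appendix D. For each fixed $q<2$, the bound matches Theorem 1(b) in both $r$ and $L$. With the tuning rule of the next section, SD is a retraining algorithm with $O(\log^2r)$ calls. It therefore has the optimal worst-case ratio, up to a constant, among all algorithms with up to $\exp(\Lambda/120)$ calls.

### 4.4 Choosing the hyperparameters

Both schedules in Theorem 1 depend on unknown quantities only through $t=\varepsilon^2/R^q$. Suppose $\gamma$ is known and fix a range of radii $0<R_-\le R_+$. Let $\mathcal T$ be the set of powers of two in

$$
[\,2\gamma^2/R_+^q,\ 4r\gamma^2/R_-^q\,].
$$

Following the sample-cloning device of [19], draw an independent $\eta'\sim N(0,\gamma^2I_n)$ and set $\mathbf Y^\pm=\mathbf Y\pm\eta'$. Fix schedule (a) or (b) and run it on $\mathbf Y^+$ for each $t\in\mathcal T$. Return the student $\hat\theta$ with the smallest squared error on $\mathbf Y^-$. Let $\Gamma$ be the factor that multiplies $\varepsilon^2/n$ in the corresponding part of Theorem 1.

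**Theorem 4.** *Under Assumption 2, let $\mathbf Y\sim N(\mu,\gamma^2I_n)$ for an arbitrary $\mu\in\mathbb R^n$. Then*

$$
\frac{\mathbb E|\mathbf X^\top\hat\theta-\mu|^2}{n}\le
C\inf_{\substack{R\in[R_-,R_+]\\ \|\theta\|\le R}}\Big\{\frac{|\mathbf X^\top\theta-\mu|^2}{n}+\Gamma\,\mathcal M(R)\Big\}+\frac{C\gamma^2\log(2|\mathcal T|)}{n}.
$$

The proof is in Appendix E. Since $\Gamma\ge c\log(er)$, the last term is absorbed whenever $\log(R_+/R_-)\le r$. The procedure uses neither $L$ nor the value of the minimax risk.

### 4.5 Random design

Now let the covariates be i.i.d. from a distribution $P$ with finite second-moment matrix $\Sigma$, independently of $\eta$. Write $\hat\Sigma=\mathbf X\mathbf X^\top/n$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Define

$$
\mathrm{Minimax}_P(R)=\inf_{\hat\theta}\sup_{\|\theta^\star\|\le R}\mathbb E\|\hat\theta-\theta^\star\|_\Sigma^2,
\qquad
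Z=\sup_{\|\theta\|\le R}\big|\,\|\theta\|_{\hat\Sigma}-\|\theta\|_\Sigma\big|.
$$

The estimators in the infimum may know $P$. Let $\mathcal M_{\mathbf X}(R)$ be the fixed-design benchmark of the observed design.

**Theorem 5.** *Let the norm be $(2,L)$-smooth. Pure SD with $k=2\lfloor\log_4n\rfloor+1$ steps and common penalty $\lambda=84\,n\mathcal M_{\mathbf X}(R)/R^2$ satisfies, for every such $P$,*

$$
\sup_{\|\theta^\star\|\le R}\mathbb E\|\hat\theta_k-\theta^\star\|_\Sigma^2\le CL\log(en)\Big(\mathrm{Minimax}_P(R)+\frac{\gamma^2}{n}+\mathbb EZ^2\Big).
$$

*If the covariates are $\Sigma^{1/2}W$, where $W$ is isotropic with sub-Gaussian norm at most $\kappa$, then*

$$
\mathbb EZ^2\le\frac{C\kappa^4R^2}{n}\big(\mathbb E\|\Sigma^{1/2}G\|_*\big)^2,
$$

*where $G\sim N(0,I_d)$ and $\|\cdot\|_*$ is the dual norm.*

The proof is in Appendix F. For ridge regression the last bound is at most $C\kappa^4R^2\operatorname{tr}(\Sigma)/n$. In general, when $\gamma$, $R$, $\kappa$ and $\mathbb E\|\Sigma^{1/2}G\|_*$ are bounded, both additional terms have the parametric order $1/n$ in every dimension.

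## 5 Conclusion

For norm-penalized regression, the smoothness of the penalty determines the worst-case gap to the minimax risk after each step of self-distillation. With a 2-smooth penalty, logarithmically many steps close the gap up to a logarithm. With a less smooth penalty, they close as much of it as any retraining scheme with subexponentially many calls can.

The upper bounds use squared loss, convexity and Gaussian noise, and do not cover cross-entropy or non-convex training. Two questions about imitation parameters outside $[0,1]$ also remain open. One is whether they remove the logarithm in (4) for every 2-smooth norm. The other is whether they improve $\alpha_k$ at a fixed $k$ when $q<2$.

## References

[1] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[2] V. Bhattiprolu, E. Lee and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. *STOC*, 2021.

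[3] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

[4] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

[5] H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565.

[6] R. Das and S. Sanghavi. Understanding self-distillation in the presence of label noise. *ICML*, 2023.

[7] T. Furlanello, Z. Lipton, M. Tschannen, L. Itti and A. Anandkumar. Born again neural networks. *ICML*, 2018.

[8] G. Hinton, O. Vinyals and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[9] A. Javanmard and L. Zhang. The minimax risk of truncated series estimators for symmetric convex polytopes. *ISIT*, 2012.

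[10] B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. *IEEE Transactions on Information Theory*, 2025.

[11] G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.

[12] R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

[13] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

[14] H. Mobahi, M. Farajtabar and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.

[15] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 2023. Theorem numbers refer to arXiv:2201.07329.

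[16] M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[17] M. Neykov. Fast near-optimal estimation over symmetric norm balls. arXiv:2606.01554.

[18] D. Pareek, S. S. Du and S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600.

[19] A. Nemirovski. Topics in non-parametric statistics. *Saint-Flour Lectures on Probability Theory and Statistics*, 2000.

[20] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

[21] O. Scherzer and J. Weickert. Relations between regularization and diffusion filtering. *Journal of Mathematical Imaging and Vision*, 2000.

[22] L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics*, 2013.

## A Notation

Let $E=\mathrm{range}(\mathbf X^\top)$, a subspace of dimension $r$, and let $\eta_E$ be the projection of $\eta$ onto it. For $f\in E$ put

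$$
\psi(f)=\min\{\|\theta\|^q:\mathbf X^\top\theta=f\}.
$$

Then $\psi^{1/q}$ is a norm on $E$, and $K=\{f\in E:\psi(f)\le R^q\}$. Applying (1) to minimum-norm preimages of $f$ and $h$ gives

$$
\tfrac12\big(\psi(f+h)+\psi(f-h)\big)\le\psi(f)+L\psi(h). \tag{5}
$$

On labels $z\in\mathbb R^n$ the learner has fitted values

$$
T_\lambda(z)=\arg\min_{f\in E}\ |z-f|^2+\lambda\psi(f).
$$

This is the proximal map of an even convex function, so it is odd and 1-Lipschitz. It depends on $z$ only through the projection of $z$ onto $E$. The same three properties hold for $S_j=T_{\lambda_j}\circ\dots\circ T_{\lambda_0}$. For $z\in E$, the optimality condition is

$$
z-T_\lambda(z)\in\tfrac\lambda2\,\partial\psi(T_\lambda(z)). \tag{6}
$$

The Euclidean projection $\Pi$ onto $K$ is also odd and 1-Lipschitz.

## B Proof of Theorem 1

Throughout, $g_{-1}=\eta_E$ and $g_j=S_j(\eta)$. By (6),

$$
b_j:=\frac2{\lambda_j}(g_{j-1}-g_j)\in\partial\psi(g_j).
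$$

### B.1 Proof of Lemma 4.1

Let $h=\mathbf X^\top\theta$, $f_{-1}=h+\eta_E$ and $f_j=S_j(h+\eta)$. Put

$$
a_j=\frac2{\lambda_j}(f_{j-1}-f_j)\in\partial\psi(f_j),\qquad\Delta_j=f_j-g_j-h.
$$

Then $\Delta_{-1}=0$ and $\Delta_j-\Delta_{j-1}=-\frac{\lambda_j}2(a_j-b_j)$. Using the subgradient inequalities at $f_j$ and $g_j$,

$$
\begin{aligned}
|\Delta_j|^2-|\Delta_{j-1}|^2
&\le2\langle\Delta_j-\Delta_{j-1},\Delta_j\rangle\\
&=\lambda_j\big[\langle a_j,g_j+h-f_j\rangle+\langle b_j,f_j-g_j\rangle-\langle b_j,h\rangle\big]\\
&\le\lambda_j\big[\psi(g_j+h)-\psi(g_j)-\langle b_j,h\rangle\big].
\end{aligned}
$$

The pair $(g_j,b_j)$ is an odd function of $\eta$, whose law is symmetric. Hence $\mathbb Eb_j=0$ and $\mathbb E\psi(g_j+h)=\mathbb E\psi(g_j-h)$. By (5), the last bracket has expectation at most $L\psi(h)\le L\|\theta\|^q$. Summing over $j$ proves the lemma. ∎

### B.2 Proof of Lemma 4.2

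We use the law of $U=F(\eta)$ as a prior on $K$. Let $V=U+\eta'$, where $\eta'$ is an independent copy of $\eta$.

For a bounded measurable function $\varphi$, let $H(u)=\mathbb E\varphi(u+\eta')$. Differentiating the Gaussian density gives

$$
\nabla H(u)=\gamma^{-2}\,\mathbb E\big[(\varphi(u+\eta')-H(u))\,\eta'\big].
$$

By Cauchy–Schwarz in each direction, $\gamma^2|\nabla H(u)|^2\le\mathrm{Var}(\varphi(V)\mid U=u)$. Since $F$ is 1-Lipschitz, the Gaussian Poincaré inequality applied to $H\circ F$ yields

$$
\mathrm{Var}\,H(U)\le\gamma^2\mathbb E|\nabla H(U)|^2\le\mathbb E\,\mathrm{Var}(\varphi(V)\mid U)=\mathrm{Var}\,\varphi(V)-\mathrm{Var}\,H(U).
$$

Thus $\mathrm{Var}\,H(U)\le\frac12\mathrm{Var}\,\varphi(V)$.

Now take $\varphi(V)=\mathbb E[U_i\mid V]$, which is bounded because $K$ is. Then

$$
\mathrm{Var}\,\varphi(V)=\mathrm{Cov}(U_i,\varphi(V))=\mathrm{Cov}(U_i,H(U))\le\sqrt{\tfrac12\mathrm{Var}\,U_i\cdot\mathrm{Var}\,\varphi(V)}.
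$$

So $\mathrm{Var}\,\mathbb E[U_i\mid V]\le\frac12\mathrm{Var}\,U_i$. The minimax risk dominates the Bayes risk, and therefore

$$
n\,\mathrm{Minimax}(R)\ge\sum_i\big(\mathrm{Var}\,U_i-\mathrm{Var}\,\mathbb E[U_i\mid V]\big)\ge\tfrac12\mathbb E|U-\mathbb EU|^2 .\qquad∎
$$

To justify the claims in Section 3.1, let $\rho=\min\{\gamma,\max_{f\in K}|f|\}$. Take $F$ to be the projection onto a centered segment of half-length $\rho$ in $K$. The lemma gives

$$
n\,\mathrm{Minimax}(R)\ge\tfrac12\rho^2\,\mathbb P(|N(0,1)|\ge1)\ge\rho^2/7,
$$

and both claims follow.

### B.3 Decay of the noise

**Lemma B.1.** *Let $\varepsilon^2\ge n\mathcal M(R)$. Let $x_{-1},x_0,\dots,x_k\ge1$ satisfy $x_{-1}\ge\sqrt r$ and*

$$
\lambda_j\ge\frac{42\,\varepsilon^2}{R^q}\cdot\frac{x_{j-1}}{x_j^{\,q-1}}\qquad(0\le j\le k). \tag{7}
$$

*Then $\mathbb E|g_k|^2\le26\,\varepsilon^2x_k^2$.*

*Proof.* We use three facts.

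First, $|g_j|$ is a 1-Lipschitz function of $\eta$, so $\mathrm{Var}|g_j|\le\gamma^2\le\varepsilon^2$.

Second, $\Pi\circ S_j$ is odd and 1-Lipschitz with values in $K$. Lemma 4.2 therefore gives $\mathbb E|\Pi g_j|^2\le2\varepsilon^2$.

Third, for $g\in E\setminus K$ the point $g'=Rg/\psi(g)^{1/q}$ lies in $K$. Hence $|g-\Pi g|\le|g-g'|=|g|-|g'|$, and so $|\Pi g|\ge|g'|$. Equivalently,

$$
\psi(g)\ge\big(R|g|/|\Pi g|\big)^q. \tag{8}
$$

We now show by induction that $\mathbb E|g_j|\le5\varepsilon x_j$. For $j=-1$ this follows from $\mathbb E|\eta_E|\le\gamma\sqrt r$. Suppose it holds at $j-1$ and fails at $j$. By the inequalities of Chebyshev and Markov, the events

$$
|g_{j-1}|\le7\varepsilon x_{j-1},\qquad|g_j|>3\varepsilon x_j,\qquad|\Pi g_j|\le3\varepsilon
$$

fail with probability at most $\frac14$, $\frac14$ and $\frac29$, respectively. So there is an outcome on which all three hold.

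On that outcome $g_j\notin K$, because $|g_j|>|\Pi g_j|$. Convexity gives $\langle b_j,g_j\rangle\ge\psi(g_j)$, so

$$
|g_{j-1}|\,|g_j|\ge\langle g_{j-1},g_j\rangle=|g_j|^2+\tfrac{\lambda_j}2\langle b_j,g_j\rangle>\tfrac{\lambda_j}2\psi(g_j).
$$

Combining this with (8) and then (7),

$$
|g_{j-1}|>\frac{\lambda_jR^q|g_j|^{q-1}}{2(3\varepsilon)^q}\ge\frac{\lambda_jR^qx_j^{q-1}}{6\varepsilon}\ge7\varepsilon x_{j-1}.
$$

This contradicts the first event and completes the induction. Finally, $\mathbb E|g_k|^2\le25\varepsilon^2x_k^2+\varepsilon^2$. ∎

### B.4 The two schedules

Under the hypotheses of Lemma B.1, Lemma 4.1 gives, for $\|\theta^\star\|\le R$,

$$
n\,\mathrm{ExcessRisk}(\hat\theta_k)\le52\,\varepsilon^2x_k^2+2LR^q\sum_{j=0}^k\lambda_j. \tag{9}
$$

**Part (a).** Let $\beta=q-1$ and $B=r^{\alpha_k}$. Set $x_k=\sqrt B$ and $x_{j-1}=Bx_j^\beta$. These numbers are at least 1, and (7) holds with equality. Since

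$$
2\sum_{i=0}^k\beta^i+\beta^{k+1}=1+q\sum_{i=0}^k\beta^i=\frac1{\alpha_k},
$$

we have $x_{-1}=B^{1/(2\alpha_k)}=\sqrt r$. The right side of (9) equals $(52+84L(k+1))B\varepsilon^2$, which proves (a).

**Part (b).** Set $x_j=2^{k-j}$. Then $2^k\le\sqrt r<x_{-1}$, and (7) again holds with equality. Because $1-2^{-s}\ge s/2$ on $[0,1]$,

$$
\sum_{j=0}^k2^{(2-q)(k-j)}\le r^{1-q/2}\min\Big\{k+1,\frac2{2-q}\Big\}.
$$

The right side is at least 1. Substituting in (9) and using $52+168=220$ proves (b). ∎

## C Proof of Theorem 2

In all three examples $\theta^\star=\rho e_1$ for some $\rho\ge1$. Write $\theta=(\theta_1,\theta')\in\mathbb R\times\mathbb R^{r-1}$. Each unit ball below is contained in $\{|\theta'|\le1\}$. The estimator $(Y_1,0)$ then shows that $n\mathcal M(1)\le2$. So it suffices to prove $\mathbb E|\hat\theta_k-\theta^\star|^2\ge\rho^2/4$, with $\rho^2$ of the claimed order.

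**Part 1.** Let $\rho^2=(r/17)^{\alpha_k}$, $\beta=q-1$ and

$$
\|\theta\|^q=|\theta_1/\rho|^q+|\theta'|^q .
$$

Each summand satisfies (1) with $L=1$, by the parallelogram law and the concavity and subadditivity of $s\mapsto s^{q/2}$. Hence so does their sum.

For large $r$, with probability at least $1/2$ we have $0<Y_1\le2\rho$ and $|Y'|\ge\sqrt r/2$. Work on this event, and let $u=Y'/|Y'|$.

On labels $(\bar a,\bar su)$ with $\bar a,\bar s>0$, the learner returns $(a,su)$, where $a,s>0$ solve

$$
a+\tfrac{q\lambda}2\rho^{-q}a^\beta=\bar a,\qquad s+\tfrac{q\lambda}2s^\beta=\bar s.
$$

Whatever the value of $\lambda$, it follows that

$$
\bar s/\bar a\le\Phi(s/a),\qquad\Phi(t):=\max\{t,\rho^qt^\beta\}.
$$

By induction $\hat\theta_j=(a_j,s_ju)$ with $a_j,s_j>0$. Put $t_j=s_j/a_j$ and $t_{-1}=|Y'|/Y_1$. The labels at step $j$ are a convex combination of $\hat\theta_{j-1}$ and $\mathbf Y$, so $\Phi(t_j)\ge\min\{t_{j-1},t_{-1}\}$. The map $\Phi$ is increasing and satisfies $\Phi(t)\ge t$. Hence its $(k+1)$-fold iterate obeys

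$$
\Phi^{k+1}(t_k)\ge t_{-1}\ge\frac{\sqrt r}{4\rho}.
$$

On the other hand,

$$
\Phi^{k+1}(1)=\rho^{\,q(1+\beta+\dots+\beta^k)}=\rho^{1/\alpha_k-1}=\frac{\sqrt{r/17}}{\rho}<\frac{\sqrt r}{4\rho}.
$$

Thus $t_k>1$, and the loss is at least $(\rho-a_k)^2+a_k^2\ge\rho^2/2$. Its expectation is at least $\rho^2/4$.

**Filters.** In parts 2 and 3, take $\|\theta\|^2=\sum_iw_i\theta_i^2$ with $w_1=\rho^{-2}$ and $w_i\ge1$ for $i\ge2$. Coordinate $i$ of $\hat\theta_j$ is then $h_j(w_i)Y_i$, where

$$
h_0(w)=\frac1{1+\lambda_0w},\qquad h_j(w)=\frac{\xi_jh_{j-1}(w)+1-\xi_j}{1+\lambda_jw}.
$$

If $h_k(w_1)\le1/2$, the squared bias is at least $\rho^2/4$. So we assume $h_k(w_1)>1/2$ and bound the variance $\sum_ih_k(w_i)^2$ from below.

**Part 2.** Let $m=\lfloor(r-1)/(k+1)\rfloor$, so that $m\ge r/(2k+2)$. Set

$$
\rho^2=m^{1/(2k+3)}/22\ge r^{1/(2k+3)}/44.
$$

Choose $w_2,\dots,w_r$ from the nodes $z_i=1+i/k$, $0\le i\le k$, using each node at least $m$ times. For $k=0$ use the single node $z_0=1$.

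We have $h_k=Q/D$, where $D(w)=\prod_{j=0}^k(1+\lambda_jw)$ and $\deg Q\le k$. Since $|w_1-z_i|\le2$, Lagrange interpolation gives

$$
|Q(w_1)|\le\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}\,|Q(z_i)|\le(4e)^k\max_i|Q(z_i)|.
$$

Also $D(z_i)/D(w_1)\le(2\rho^2)^{k+1}$. As $8e<22$, we obtain

$$
\tfrac12<(22\rho^2)^{k+1}\max_i|h_k(z_i)|.
$$

The variance is therefore at least $\frac14m(22\rho^2)^{-(2k+2)}=\frac{22}4\rho^2$.

**Part 3.** Take $w_i=1$ for $i\ge2$, and $\rho^2=x:=\frac14\log_2r\ge1$. The function $h_k$ is a convex combination of products of factors $(1+\lambda_jw)^{-1}$. Bernoulli's inequality $(1+\lambda/x)^x\ge1+\lambda$ shows that each such product $\pi$ satisfies $\pi(1)\ge\pi(1/x)^x$. By Jensen's inequality,

$$
h_k(1)\ge h_k(1/x)^x\ge2^{-x}=r^{-1/4}.
$$

The variance is at least $(r-1)/\sqrt r\ge\rho^2/4$. ∎

## D Proof of Theorem 3

### D.1 A smooth norm with a hidden direction

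Let

$$
p=\frac q{q-1}\ge2,\qquad\rho^2=\frac\Lambda{30},\qquad\tau=\frac{5\rho}{\sqrt r},\qquad\omega=(\rho\tau)^p.
$$

The hypotheses give $\rho\ge1$ and $\Lambda\le\sqrt r$. Hence $\tau\le\rho\tau\le1/6$ and $\omega\le1/2$. For a unit vector $v$, define the norm $\|\cdot\|$ through its dual:

$$
\|u\|_*^p=(1-\omega)|u|^p+\max\{\omega|u|^p,\ \rho^p|\langle u,v\rangle|^p\}. \tag{10}
$$

This is an $\ell_p$ combination of two norms, so it is a norm. We establish three properties.

**(i) The norm is Euclidean on the open cone $\mathcal C_v=\{u:|\langle u,v\rangle|<\tau|u|\}$.** We have $\|u\|_*\ge|u|$ everywhere, with equality on $\mathcal C_v$. Hence $\|f\|\le|f|$ everywhere. For $f\in\mathcal C_v$, also $\|f\|\ge|f|^2/\|f\|_*=|f|$.

**(ii) $\|\rho v\|\le1$ and $n\mathcal M(1)\le2$.** From (10),

$$
\rho|\langle u,v\rangle|\le\|u\|_*\le|u|+\rho|\langle u,v\rangle|.
$$

So the unit ball contains $\rho v$ and lies within Euclidean distance 1 of the line $\mathbb Rv$. On this ball the estimator $\langle\mathbf Y,v\rangle v$ has mean squared error at most 2.

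**(iii) The norm is $(q,L)$-smooth.** Fix $u,h$ and put

$$
\delta=\tfrac12\big(\|u+h\|_*^p+\|u-h\|_*^p\big)-\|u\|_*^p,\qquad b=\rho^p|\langle h,v\rangle|^p,\qquad A=\max\{1,\rho^p\tau^{p-2}\}.
$$

Both summands of (10) are convex, so each contributes a non-negative amount to $\delta$. The first gives

$$
\delta\ge\tfrac12\big[(|u|^2+|h|^2)^{p/2}-|u|^p\big]\ge\tfrac12\max\{|h|^p,\ |u|^{p-2}|h|^2\}.
$$

The second summand has average at least $\rho^p|\langle u,v\rangle|^p+b$ over the points $u\pm h$. Its value at $u$ is at most $\rho^p|\langle u,v\rangle|^p+\omega|u|^p$. Hence $\delta\ge b-\omega|u|^p$.

If $b\ge2\omega|u|^p$, then $b\le2\delta$. Otherwise $|\langle h,v\rangle|\le2^{1/p}\tau|u|$, and

$$
b\le\rho^p|h|^2\cdot2\tau^{p-2}|u|^{p-2}\le4A\delta.
$$

In both cases,

$$
\|h\|_*^p\le|h|^p+b\le6A\delta. \tag{11}
$$

We now dualize, as in [1]. Given $f,g$, choose $u,h$ with $\frac12(\|u+h\|_*^p+\|u-h\|_*^p)=1$ and

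$$
\Big(\frac{\|f+g\|^q+\|f-g\|^q}2\Big)^{1/q}=\frac{\langle u+h,f+g\rangle+\langle u-h,f-g\rangle}2=\langle u,f\rangle+\langle h,g\rangle.
$$

By (11), $\|u\|_*^p+\|h\|_*^p/(6A)\le1$. Hölder's inequality then bounds the right side by $(\|f\|^q+(6A)^{q-1}\|g\|^q)^{1/q}$. Finally,

$$
(6A)^{q-1}\le6\max\{1,\rho^q\tau^{2-q}\}\le\max\{6,\ 30\rho^2r^{q/2-1}\}=L.
$$

### D.2 The algorithm does not find the direction

Let $s^2=\rho^2/(4r)$. Draw $\theta^\star\sim N(0,s^2I_r)$, and use the norm (10) with $v=\theta^\star/|\theta^\star|$. Gaussian conditioning gives

$$
\theta^\star=a\mathbf Y+\sqrt a\,\zeta,\qquad a=\frac{s^2}{1+s^2}\le s^2,
$$

where $\zeta\sim N(0,I_r)$ is independent of $\mathbf Y$ and of the algorithm's internal randomness.

Consider a *reference run* on the same $\mathbf Y$ and the same randomness, in which every call is answered using the Euclidean norm. Let $w_1,\dots,w_N$ be the unit directions of its non-zero answers and of its output, if that is non-zero. They are independent of $\zeta$, and $N\le e^{\rho^2/4}+1$.

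When $\Lambda$ is large, so are $\rho$ and $r$. By Gaussian concentration and a union bound, the following all hold with probability at least $1/2$:

$$
\rho/4\le|\theta^\star|\le\rho,\qquad|\mathbf Y|\le3\sqrt r,\qquad|\langle w_i,\zeta\rangle|<\rho\ \text{ for all }i.
$$

On this event $\|\theta^\star\|\le1$ by (ii). Moreover, for every $i$,

$$
|\langle w_i,v\rangle|<\frac4\rho\big(3s^2\sqrt r+s\rho\big)=\frac{5\rho}{\sqrt r}=\tau,
$$

so $w_i\in\mathcal C_v$.

We claim that on this event the true run coincides with the reference run. Suppose they agree up to a call $(\ell,\lambda)$ whose reference answer is $f$.

- If $f\ne0$, then by (i) the true and reference objectives agree near $f$. So $f$ is a strict local minimizer of the true objective, and by convexity its unique minimizer.
- If $f=0$, then $0\in\partial\ell(0)$, because $|\cdot|^q$ has zero gradient at the origin. So $0$ is the unique minimizer for every norm.

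The claim follows by induction over the calls.

The output therefore lies in $\mathcal C_v\cup\{0\}$, and

$$
|\hat\theta-\theta^\star|^2\ge(1-\tau^2)|\theta^\star|^2\ge\rho^2/17.
$$

Averaging over the prior, some $\theta^\star$ with $\|\theta^\star\|\le1$ has mean squared error at least $\rho^2/34$. Since $n\mathcal M(1)\le2$, the theorem follows. ∎

## E Proof of Theorem 4

The vectors $\eta^\pm=\mathbf Y^\pm-\mu$ are independent, each with law $N(0,2\gamma^2I_n)$. Fix $R\in[R_-,R_+]$ and $h=\mathbf X^\top\theta$ with $\|\theta\|\le R$.

By rescaling, the minimax risk at noise variance $2\gamma^2$ equals $2\,\mathrm{Minimax}(R/\sqrt2)\le2\,\mathrm{Minimax}(R)$. So Theorem 1 applies at this noise level whenever $\varepsilon^2\ge2n\mathcal M(R)$.

Ordinary least squares shows that $\gamma^2\le n\mathcal M(R)\le r\gamma^2$. Hence some $t\in\mathcal T$ satisfies

$$
2n\mathcal M(R)\le tR^q\le4n\mathcal M(R).
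$$

Let $S$ be the SD map for this $t$, and let $f=S(\mathbf Y^+)$. Since $S$ is 1-Lipschitz,

$$
|f-\mu|\le|S(h+\eta^+)-h|+2|h-\mu|.
$$

Theorem 1 then gives $\mathbb E|f-\mu|^2\le8\Gamma n\mathcal M(R)+8|h-\mu|^2$.

Let $\hat f=\mathbf X^\top\hat\theta$ be the selected fit. Let $\zeta$ be the maximum of $|\langle\eta^-,w\rangle|$ over the unit directions $w$ of non-zero differences of candidate fits, with $\zeta=0$ if there are none. There are at most $|\mathcal T|^2$ such directions, and they are independent of $\eta^-$. So $\mathbb E\zeta^2\le C\gamma^2\log(2|\mathcal T|)$. The selection rule implies

$$
|\hat f-\mu|^2-|f-\mu|^2\le2\langle\eta^-,\hat f-f\rangle\le2\zeta\big(|\hat f-\mu|+|f-\mu|\big).
$$

Thus $|\hat f-\mu|\le|f-\mu|+2\zeta$. Squaring and taking expectations completes the proof. ∎

## F Proof of Theorem 5

**In-sample error.** Condition on $\mathbf X$. Let $m=1+\lfloor\log_4n\rfloor$, so that $k=2m-1$. Write $\varepsilon^2=n\mathcal M_{\mathbf X}(R)$, $\mu=\mathbf X^\top\theta^\star$ and $f_j=\mathbf X^\top\hat\theta_j$. The levels $x_j=\max\{1,2^{m-1-j}\}$ satisfy the hypotheses of Lemma B.1. By (9),

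$$
\mathbb E\big[|f_j-\mu|^2\,\big|\,\mathbf X\big]\le CLm\,\varepsilon^2\qquad(m-1\le j\le k). \tag{12}
$$

**Norm of the student.** For $j\ge1$, comparing the objective of step $j$ at $f_j$ and at $f_{j-1}$ gives $\psi(f_j)\le\psi(f_{j-1})$. Strong convexity of the same objective gives

$$
\lambda\psi(f_j)+|f_j-\mu|^2\le\lambda\psi(\mu)+|f_{j-1}-\mu|^2.
$$

Sum this over $j=m,\dots,k$, and use $\|\hat\theta_k\|^2=\psi(f_k)$ together with (12):

$$
\mathbb E\big[\|\hat\theta_k\|^2\,\big|\,\mathbf X\big]\le R^2+\frac{CLm\varepsilon^2}{m\lambda}\le CLR^2.
$$

By homogeneity, $\|\theta\|_\Sigma\le\|\theta\|_{\hat\Sigma}+Z\|\theta\|/R$ for every $\theta$. Consequently,

$$
\mathbb E\big[\|\hat\theta_k-\theta^\star\|_\Sigma^2\,\big|\,\mathbf X\big]\le CL\big(m\,\mathcal M_{\mathbf X}(R)+Z^2\big). \tag{13}
$$

**Comparison of the benchmarks.** We show that, for every $\mathbf X$,

$$
\mathcal M_{\mathbf X}(R)\le C\big(\mathrm{Minimax}_P(R)+\gamma^2/n+Z^2\big). \tag{14}
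$$

We use [15, Theorem 2.11]. It provides an absolute constant $c_0>1$ with the following property. For a bounded convex set $K$, let $N(s)$ be the largest size of an $(s/c_0)$-separated subset of $K$ that lies within distance $s$ of one point of $K$. Then the minimax squared Euclidean error over $K$, under $N(0,\gamma^2I)$ noise, is at most $C\sup\{s^2:s^2/\gamma^2\le\log N(s)\}$.

We may assume $\mathbf X\ne0$. The cited theorem then yields a number $\delta$ with $\delta^2\ge c\,\mathrm{Minimax}(R)$, and points $\theta_0,\theta_1,\dots,\theta_N$ of norm at most $R$, such that

$$
\log N\ge\frac{n\delta^2}{\gamma^2},\qquad\|\theta_i-\theta_0\|_{\hat\Sigma}\le\delta,\qquad\|\theta_i-\theta_j\|_{\hat\Sigma}\ge\frac\delta{c_0}
$$

for all distinct $i,j\ge1$. If $\delta\le4c_0Z$ or $n\delta^2\le4\gamma^2$, then (14) is immediate.

Otherwise, replacing $\hat\Sigma$ by $\Sigma$ changes each of these distances by at most $2Z\le\delta/(2c_0)$. In the $\Sigma$-norm, the points $\theta_i/2$ are then within $\delta$ of $\theta_0/2$ and are $\delta/(4c_0)$-separated. In the random-design model, the Kullback–Leibler divergence of the sample law at $\theta_i/2$ from that at $\theta_0/2$ is at most $n\delta^2/(2\gamma^2)\le\frac12\log N$. Since $\log N\ge4$, Fano's inequality gives

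$$
\mathrm{Minimax}_P(R)\ge\Big(\frac\delta{8c_0}\Big)^2\Big(1-\frac12-\frac{\log2}4\Big)\ge c\,\delta^2.
$$

This proves (14). Substituting it in (13) and averaging over $\mathbf X$ proves the first claim.

**Sub-Gaussian designs.** Let $A$ have $n$ independent isotropic rows with sub-Gaussian norm at most $\kappa$, and let $T$ be a bounded set. The matrix deviation inequality [13] states that, with probability at least $1-2e^{-u^2}$,

$$
\sup_{x\in T}\big|\,|Ax|-\sqrt n\,|x|\,\big|\le C\kappa^2\Big(\mathbb E\sup_{x\in T}\langle G,x\rangle+u\sup_{x\in T}|x|\Big).
$$

Take $T=\{\Sigma^{1/2}\theta:\|\theta\|\le R\}$. The left side is then $\sqrt n\,Z$, and the expectation on the right equals $R\,\mathbb E\|\Sigma^{1/2}G\|_*$. Since $T$ is symmetric, $\sup_T|x|$ is at most $\sqrt{\pi/2}$ times that expectation. Integrating the tail proves the bound on $\mathbb EZ^2$. ∎
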